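# THE ASYMPTOTIC DISTRIBUTION IN THE LINEAR MODEL FOR LEARNING: AN ENTROPY CRITERION FOR A DENSITY

Claude

*Autonomous unpublished manuscript*

## 1. Introduction.

In the linear model for simple learning a subject begins each trial with a vector of response probabilities, responds, and receives a reinforcing event. The vector then moves a fraction $\theta$ of the way toward the reinforced response. Estes and Suppes [5] axiomatized this model for any number of responses, for reinforcement contingent on earlier trials, and for two subjects playing a game. Under the usual schedules the vector never comes to rest, but its distribution tends to a limit $\mu$. Estes and Suppes approached $\mu$ through its moments, and they noted that in a game even the recursions for the means do not close. The first qualitative question about $\mu$, which goes back to Karlin [9], is whether it has a density or is carried by a set of volume zero.

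We answer this question for all $\theta$ outside a single set of Hausdorff dimension zero. The same set serves for any number of responses and subjects, and for every schedule satisfying a mild condition of regularity. For one subject with two responses, $\mu$ has a density exactly when the entropy per trial of the reinforcing events exceeds $\log\frac1{1-\theta}$. In general, $\mu$ has a density exactly when every linear filter of the reinforcement sequence satisfies a corresponding inequality, and otherwise $\mu$ is singular (Theorem 4.2).

Most earlier work concerns independent reinforcing events. With two responses $\mu$ is then a Bernoulli convolution. Erdős [4] found values of $\theta$ for which it is singular although the entropy inequality holds, so some exceptional set is unavoidable. Solomyak [21] obtained a density for almost every $\theta<1/2$ in the unbiased case. Shmerkin [20], using Hochman's work [6], obtained the entropy threshold for every bias outside a set of dimension zero. Cheng, Fang, Ma and Zhang [2] have recently treated rational $\theta$. In higher dimensions Rapaport [17], [18] has found the dimension of related measures with distinct contraction ratios, and has suggested that a density should follow for typical ratios.

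Under contingent reinforcement $\mu$ is in general no longer an infinite convolution, and the law of the reinforcing events itself depends on $\theta$. On the line, the dimension of such measures is given by Jordan and Rapaport [7]. The closest result on densities known to us is that of Bárány, Simon, Solomyak and Śpiewak [1]. They obtain the entropy threshold on the line for almost every parameter of a given family, under a transversality hypothesis. For the present model that hypothesis confines $\theta$ to roughly the interval $(1/3,1/2)$, and so excludes slow learning.

Our proof draws on the regenerative constructions of Kalikow [8] and of Comets, Fernández and Ferrari [3]. It uses Shmerkin's division of a series into a part of full dimension and a part with Fourier decay [20], in a conditional form suggested by [19]. It also uses an entropy inequality from the recent solutions of the exact overlaps problem by OpenAI [15] and by Kittle and Kogler [10], in a form close to Rapaport's [18]. The new elements are the criterion itself, an exceptional set independent of the schedule (Section 5), and an argument which treats dependent events and equal or unequal learning parameters together (Section 6).

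As in the section of [5] on games, we omit non-reinforced trials. Our exceptional set is not explicit and contains all algebraic numbers, so the theorem does not certify a density at any named value of $\theta$.

## 2. Basic and Defined Notions.

There are $m\ge1$ subjects. Subject $i$ has $r_i\ge2$ responses and a learning parameter $\theta_i\in(0,1)$. Put $K=\prod_i\{1,\dots,r_i\}$. The outcome of trial $n$ consists of the responses $A_n\in K$ and the reinforcing event $E_n\in K$. Given all earlier outcomes, the subjects respond independently. Subject $i$ makes response $j$ with probability $p^{(i)}_{j,n}$, where

$$p^{(i)}_{j,n+1}=(1-\theta_i)p^{(i)}_{j,n}+\theta_i\,\mathbf 1\{E^{(i)}_n=j\}.$$

We discard each subject's last probability, so that the state is a vector $p_n\in\mathbb R^d$ with $d=\sum(r_i-1)$. The *digit* of an event $k\in K$ is the vector $e(k)\in\{0,1\}^d$ whose coordinate $(i,j)$ is 1 when $k_i=j$. Let $D$ be the set of digits. Let $\Lambda$ be the diagonal matrix with entry $\lambda_a=1-\theta_i$ in each coordinate $a$ belonging to subject $i$. Then

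$$p_{n+1}=\Lambda p_n+(I-\Lambda)e(E_n).\tag{1}$$

We next describe the experimenter.

**Definition 2.1.** *A rule of depth $L$ is a function assigning an element of $K$ to the current responses and the outcomes of the preceding $L$ trials. A schedule is a probability distribution on rules with finite mean depth. On each trial a rule is drawn independently and determines the reinforcing event.*

A rule which reaches back before the first trial is applied to an arbitrary fixed prehistory. We call a rule *available* if it has positive probability.

**Definition 2.2.** *A schedule is regular if*

(i) *for each $i$ and $j$, some available rule always gives subject $i$ the reinforcing event $j$;*

(ii) *there is a lag $\nu\ge0$ such that, for each $k\in K$, there are responses $j(k)\in K$ and an available rule which gives $E_n=k$ whenever $A_{n-\nu}=j(k)$.*

Any prescription of reinforcement probabilities in terms of a bounded number of trials is a schedule: to obtain a rule, draw an event independently for each possible context. If all the prescribed probabilities are positive, the constant rules are available and the schedule is regular. This covers the non-contingent, contingent and lagged conditions of [5] with positive probabilities.

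A two-by-two game with all winning probabilities in $(0,1)$ is regular if the players' rewards are drawn independently. It is also regular if it is zero-sum, exactly one player winning each trial. Finally, reinforcement probabilities which are bounded below and depend on the entire past with summable variations give a regular schedule, by the decomposition in [3], [8]. This includes positive probabilities which are Hölder functions of $p_n$.

We write $H$ for entropy with natural logarithms, and $H_2(x)$ for the entropy of $(x,1-x)$. The letters $C$ and $c$ denote positive constants which may change from line to line.

## 3. The Stationary Experiment.

From now on the schedule is regular. We first realize the experiment as a function of independent random variables. The *instruction* for trial $n$ has the following independent parts: integers $G_n^{(i)}\ge1$ with $P(G_n^{(i)}=g)=\theta_i(1-\theta_i)^{g-1}$; the rule; a *flag*, equal to 0 or 1 with equal probability; and a *tag*, uniform on $[0,1]$.

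On trial $n$ let subject $i$ make the response which was reinforced for that subject $G_n^{(i)}$ trials earlier. If that trial precedes the experiment, let the response be drawn from the initial probabilities. Iterating (1) shows that this reproduces the model.

We shall take instructions for all integers $n$ and construct a doubly infinite experiment. It is convenient to number its digits backward in time, so we put

$$\xi_t=e(E_{-t}),\qquad Z=\sum_{t\ge0}\Lambda^t\xi_t .$$

The next lemma says that this sequence can be cut into independent pieces at a set of times as sparse as we please.

**Lemma 3.1.** *The instructions determine, in a manner commuting with the shift, a stationary experiment and sets $M_\delta\subset\mathbb Z$, $0<\delta\le1$, with the following properties.*

(i) *$0<P(0\in M_\delta)\le\delta$. For $\delta'<\delta$, the set $M_{\delta'}$ arises from $M_\delta$ by retaining each point with probability $\delta'/\delta$, independently of the digits and of the other points.*

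(ii) *Given $t\in M_\delta$, the restriction of $(\xi,M_\delta)$ to $(-\infty,t)$, its restriction to $(t,\infty)$, and the digit $\xi_t$ are independent. The digit $\xi_t$ takes each value in $D$ with positive probability.*

(iii) *There are constants $0\le c_1<c_2$ such that, for every $n$ and every $w\in D^n$, with positive probability $0$ and $n+c_2$ lie in $M_1$ and $(\xi_{c_1+1},\dots,\xi_{c_1+n})=w$.*

(iv) *The set $M_\delta\cap[t,t']$ and the digits between its points depend only on the instructions for trials later than $-t'-C$.*

*Proof:* The *reach* $R_n$ of an instruction is the maximum of the $G_n^{(i)}$ and the depth of the rule. It has finite mean. Fix $b$ with $P(R_n\le b)>0$, and fix an event $k^*\in K$.

We first show that any events $k_1,\dots,k_q$ can be forced, whatever has gone before. Begin with one trial for each pair $(i,j)$, using the rule of 2.2(i) and taking all $G$ equal to 1. Thereafter any responses can be forced by directing the $G$ to these trials. Continue with trials numbered $u=1-\nu,\dots,q$, and put $k_u=k^*$ for $u$ outside $[1,q]$. On trial $u$ force the responses $j(k_{u+\nu})$ and use the rule for $k_u$ from 2.2(ii). For $1\le u\le q$ the event is then $k_u$. Tags being disregarded, this string of instructions has positive probability.

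Apply this to the word consisting of $a$ copies of $k^*$, then $k$, then $b$ copies of $k^*$. Here $a$ exceeds $\nu$ plus the depths of all the rules used. Put flag 1 on the first trial and flag 0 on the others. We call the resulting string a *signal*, and the trial with event $k$ its *pivot*. Signals have three useful properties:

- Because of the flags, two occurrences cannot overlap.
- The outcomes of the $b$ trials after the pivot are fixed.
- Changing $k$ alters at most two instructions, neither of which reaches outside the signal. It alters no reinforcing event of the signal except that of the pivot.

Call a pivot $n$ a *marker* if $u-R_u>n$ for every $u>n+b$. This condition involves only instructions after the signal. Its probability is $\prod_{s\ge b}P(R_0\le s)$, which is positive since the reach has finite mean. By the ergodic theorem markers occur infinitely often in both directions. The outcomes after a marker are determined by the instructions following its signal. These determinations are consistent, and they define the stationary experiment. Let $M_\delta$ consist of those $t$ for which trial $-t$ is a marker with tag at most $\delta$. Properties (i) and (iv) are immediate.

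Given that $n$ is a marker, the instructions before its signal, the value of $k$, and the instructions after its signal are independent. The events and markers after $n$ depend only on the last of these three. The events and markers before $n$ depend only on the first. Indeed, neither the instructions that vary with $k$ nor those after the signal can reach an earlier pivot. This proves (ii).

For (iii), take a signal, then $a$ instructions of reach at most $b$, then the string forcing the events of $w$ in reverse order, and then a second signal. If the second pivot is a marker, so is the first. Q.E.D.

The digits strictly between consecutive points of $M_\delta$ form a *segment*. By repeated use of (ii), $M_\delta$ is a stationary renewal process. Given $M_\delta$, the segments and the digits at the points of $M_\delta$ are all independent, and the law of a segment depends only on its length. Being a function of independent instructions, the whole system is ergodic under every power of the shift.

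The existence of a limit is classical under related hypotheses ([9], [12]). We need it together with a law of pure types.

**Theorem 3.2.** *For any initial state, the distribution of $p_n$ converges to the distribution $\mu$ of $(I-\Lambda)Z$. The measure $\mu$ is either absolutely continuous or singular. It has the same type as the conditional law $\tau$ of $\sum_{t>0}\Lambda^t\xi_t$ given $0\in M_1$.*

*Proof:* The actual and stationary experiments agree after the first marker whose signal lies in the positive trials. Convergence therefore follows from (1).

Conditioning on the digits up to and including the next point of $M_1$ gives $\tau=\sum_w a_w\,g_w\tau$. Here $(a_w)$ is a countable probability vector, and the $g_w$ are invertible affine maps with bounded translations and contraction ratios at most $\|\Lambda\|$. By iteration, this equation has only one probability solution of compact support. The absolutely continuous and singular parts of $\tau$ each satisfy it, so one of them vanishes. Finally, $\mu$ is a countable mixture of invertible affine images of $\tau$. Q.E.D.

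## 4. The Entropy Criterion.

A density is impossible if some linear combination of the response probabilities receives too little randomness. Its coefficients may involve powers of $1-\theta_i$, and such powers act on the reinforcement sequence as delays. This leads to the following notion.

**Definition 4.1.** *A filter is a matrix $\Phi(z)=\sum_s\Phi_sz^s$ of integer polynomials, with $d$ columns and at least one row, such that*

(i) *the rows are linearly independent over $\mathbb Q(z)$;*

(ii) *the non-zero entries of each row lie in coordinates $a$ having a common value of $\lambda_a$, called the ratio of the row.*

*Its output is the stationary sequence $y_t=\sum_s\Phi_s\xi_{t-s}$. We write $h(\Phi)$ for the entropy per term of the output, and $\chi(\Phi)$ for the sum of $\log(1/\lambda)$ over the rows, $\lambda$ being the ratio of the row.*

Apart from boundedly many terms, $y_0,\dots,y_{N-1}$ are the coefficients of $\Phi(z)\sum_{0\le t<N}\xi_tz^t$. Hence

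$$h(\Phi)=\lim_{N\to\infty}\frac1N\,H\Big(\Phi(z)\sum_{0\le t<N}\xi_tz^t\Big).\tag{2}$$

In particular, $h(\Phi)$ and $\chi(\Phi)$ depend only on the kernel of $\Phi$ over $\mathbb Q(z)$. We can now state the main result.

**Theorem 4.2.** *There is a set $\mathcal E\subset(0,1)$ of Hausdorff dimension zero with the following property. Let the numbers of subjects and responses be arbitrary, let $\theta_1,\dots,\theta_m\notin\mathcal E$, equal or not, and let the schedule be regular. If*

$$h(\Phi)>\chi(\Phi)\quad\text{for every filter }\Phi,\tag{3}$$

*then $\mu$ is absolutely continuous on $\mathbb R^d$. Otherwise $\mu$ is singular.*

The set $\mathcal E$ consists of the algebraic numbers in $(0,1)$ and those $\theta$ for which $1-\theta$ belongs to the set of Lemma 5.1. The first assertion is proved in Sections 5–7. The second follows from Theorem 3.2 and the next theorem, in which the case of equality needs the most care.

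**Theorem 4.3.** *If the $\theta_i$ are transcendental and $\mu$ is absolutely continuous, then* (3) *holds.*

*Proof:* Let $\Phi$ be a filter of degree $q$. Let $\Gamma$ be the diagonal matrix of its ratios, and put $L=\sum_s\Gamma^s\Phi_s$. Thus $L$ is obtained by evaluating each row at its ratio. We have $L\Lambda=\Gamma L$, and $L$ is surjective by transcendence. Put

$$J_t=\sum_{s\ge0}\Gamma^sy_{t+s},\qquad\text{so that}\qquad J_t=y_t+\Gamma J_{t+1}.$$

The difference $J_0-LZ$ is a function of $\xi_{-q},\dots,\xi_{-1}$, so $J_0$ has a density. On restricting to sets where this density is bounded, we see that the integer part of $\Gamma^{-n}J_0$ has entropy at least $n\chi(\Phi)-o(n)$. That integer part is determined by $y_0,\dots,y_{n-1}$ up to boundedly many choices. Therefore

$$H(y_0,\dots,y_{n-1})\ge n\chi(\Phi)-o(n)+H(y_0,\dots,y_{n-1}\mid J_0).$$

Now $H(y_t\mid J_0,y_0,\dots,y_{t-1})\ge H(y_t\mid J_t,y_{t-1},y_{t-2},\dots)$. By stationarity,

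$$h(\Phi)\ge\chi(\Phi)+H(y_0\mid J_0,y_{-1},y_{-2},\dots).\tag{4}$$

Suppose that $h(\Phi)=\chi(\Phi)$. By (4) and iteration, all the $y_t$ are almost surely functions of $J_0,y_{-1},y_{-2},\dots$. They are thus functions of $(\xi_t)_{t\le0}$ and $W=L\sum_{t>0}\Lambda^t\xi_t$. Given $0\in M_1$, the digits with $t\le0$ are independent of those with $t>0$. By Fubini's theorem, $(y_t)_{t>q}$ is then almost surely a function of $W$ alone.

For each $w\in D^n$ take the event of Lemma 3.1(iii). Refine it by fixing all of $\xi_1,\dots,\xi_{n+c_2}$ in such a way that its probability remains positive. On this event the law of $W$ is a translate of $\Gamma^{n+c_2}L\tau$. Its density is positive on a set of volume $ce^{-n\chi(\Phi)}$, contained in a fixed bounded region.

The word $w$ determines $n-q$ terms of the output. If two words give different terms, the corresponding laws of $W$ are mutually singular, and the two sets are disjoint up to volume zero. The number of possible output words of length $n$ is consequently at most $Ce^{n\chi(\Phi)}$.

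For each ratio $\lambda$ occurring in $\Phi$, let $\Phi^\lambda$ consist of the rows with that ratio. These filters involve different subjects, so the number of output words of $\Phi$ is the product of the corresponding numbers for the $\Phi^\lambda$. The outputs of $\Phi^\lambda$ form the image of a full shift under a sliding block code. The exponential growth rate $g_\lambda$ of the number of words of such a shift is the spectral radius of an integer matrix ([13], Chapters 3 and 4), and so is algebraic.

We have shown that $\prod g_\lambda\le\prod e^{\chi(\Phi^\lambda)}$. Each factor on the right is transcendental, so $g_\lambda<e^{\chi(\Phi^\lambda)}$ for some $\lambda$. But then $h(\Phi^\lambda)\le\log g_\lambda<\chi(\Phi^\lambda)$, contrary to (4) for $\Phi^\lambda$. Q.E.D.

## 5. The Exceptional Parameters.

The digits at the points of $M_\delta$ will supply Fourier decay. For this we adapt the counting argument of Erdős and Kahane (see [16]). There are uncountably many schedules, so we cannot allow a separate exceptional set for each. We count over all sparse sets of times at once, at a cost which vanishes with their density. Write $\|x\|$ for the distance from a real number $x$ to the nearest integer.

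**Lemma 5.1.** *There is a set of Hausdorff dimension zero such that every $\lambda\in(0,1)$ outside it admits a $\delta_0>0$ with the following property. Let $M$ be a stationary ergodic random subset of $\mathbb Z$ with $0<P(0\in M)\le\delta_0$. Then there are constants $\rho,\gamma>0$ such that almost surely, for all large $N$ and all $x$ with $\lambda^{-N}\le|x|\le\lambda^{-N-1}$,*

$$\#\{t\in M\cap[0,N]:\|\lambda^tx\|\ge\rho\}\ge\gamma N .$$

*Proof:* It suffices to treat $\beta=1/\lambda$ in a fixed interval $[\beta_0,\beta_1]$ with $\beta_0>1$. Take $0<\delta<1/2$ and an integer $G\ge1$, and put $\rho=1/(100G\beta_1^{2G})$.

A set $T\subset\{0,\dots,N\}$ cuts $[0,N]$ into intervals. Call those of length greater than $G$ *long*. Call $T$ *admissible* if $|T|\le\delta N$ and its long intervals have total length at most $\delta N$. Let $B_N(\delta,G)$ be the set of $\beta$ for which there are an admissible $T$ and an $x\in[1,\beta]$ with $\|x\beta^u\|<\rho$ for all $u\in T$. The *record* of $(T,x,\beta)$ consists of $T$ and the integers nearest to these numbers $x\beta^u$.

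Let $u<u'$ be consecutive points of $T$, and suppose that $(x,\beta)$ and $(\tilde x,\tilde\beta)$ give the same integers at both. The affine function $f(s)=\log(x\beta^s)-\log(\tilde x\tilde\beta^s)$ has modulus at most $4\rho/(x\beta^u)$ at $u$ and at $u'$. Hence

$$|\log\beta-\log\tilde\beta|\le 8\rho/(x\beta^u)\le8\rho\beta_0^{-u}.\tag{5}$$

If $u+g$ is the point of $T$ following $u'$, then $|f(u+g)|\le12\rho g/(x\beta^u)$, and so

$$|x\beta^{u+g}-\tilde x\tilde\beta^{u+g}|\le24\rho g\beta_1^{g}.$$

Thus the third integer is determined by the preceding two when $g\le2G$. In any case it has at most $C^g$ possible values, where $C$ depends only on $\beta_1$. If $g>2G$, the three points enclose a long interval of length at least $g/2$. Each long interval serves at most twice, so these values of $g$ sum to at most $4\delta N$.

For large $N$ the second point of $T$ is at most $\delta N+2G$, which bounds the first two integers. There are at most $e^{(N+1)H_2(\delta)}$ choices of $T$. Altogether there are at most $C_G\,e^{N(H_2(\delta)+C\delta)}$ records, with $C$ independent of $G$ and $\delta$. The last point but one of $T$ is at least $(1-\delta)N-2G$. By (5), each record confines $\beta$ to an interval of length $C_G\,\beta_0^{-(1-\delta)N}$. It follows that

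$$\dim\ \bigcup_G\limsup_{N\to\infty}B_N(\delta,G)\le\frac{H_2(\delta)+C\delta}{(1-\delta)\log\beta_0}.$$

The intersection of these sets over $\delta$ has dimension zero, and we take it as the exceptional set.

If $\beta$ is not exceptional, there is a $\delta$ such that, for every $G$, $\beta\notin B_N(\delta,G)$ for all large $N$. Put $\delta_0=\delta/2$. Given $M$, choose $G$ so that the interval $[0,1]$ lies in a gap of $M$ longer than $G$ with probability less than $\delta/2$. By the ergodic theorem, for large $N$ the set $M\cap[0,N]$ has at most $\delta N$ points, and its long intervals have total length at most $\delta N/2$.

Put $\gamma=\delta/(4G)$. Deleting fewer than $\gamma N$ points increases the total length of the long intervals by at most $2G\gamma N$, and so leaves an admissible set. If the conclusion failed for a large $N$, we could delete the points with $\|\lambda^tx\|\ge\rho$ and substitute $u=N-t$. This would give $\beta\in B_N(\delta,G)$, a contradiction. Q.E.D.

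## 6. Some Invariance Theorems.

We now turn to the digits outside $M=M_\delta$. We shall show that under (3) their sum, viewed at any fine scale, is nearly invariant under translations of that scale.

For an interval $I$ of integers put

$$Y_I=\sum\{\Lambda^t\xi_t:\ t\notin M,\ t\text{ lies between two points of }M\cap I\}.$$

This is a sum over complete segments. Given $M$, it is independent of all the other digits.

For a random vector $X$, let $\Delta(X,v)$ be the total variation distance between the conditional laws of $X$ and $X+v$ given $M$. Total variation distance is convex, and does not increase when an independent summand is added. The letter $\eta$ denotes a random vector with a density, independent of everything else. The quantity $\omega(r)=\sup_{|v|\le r}\Delta(\eta,v)$ tends to zero with $r$.

**Definition 6.1.** *$S_\delta$ is the set of $v\in\mathbb R^d$ such that, for every $\eta$ and every integer $l$,*

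$$\lim_{n\to\infty}E\,\Delta(Y_{[-n,-l]}+\eta,\,v)=0 .$$

**Lemma 6.2.** *$S_\delta$ is a linear subspace invariant under $\Lambda$, and $S_\delta\subset S_{\delta'}$ when $\delta'<\delta$.*

*Proof:* The function $v\mapsto\Delta(Y_I+\eta,v)$ is symmetric, subadditive, and at most $\omega(|v|)$. So $S_\delta$ is a closed subgroup. Since the definition ranges over all $l$ and $\eta$, stationarity gives $\Lambda S_\delta=S_\delta$. The largest subspace contained in $S_\delta$ is therefore invariant. The quotient of $S_\delta$ by this subspace is a discrete group invariant under an invertible contraction, and is thus trivial.

Next let $v\in S_\delta$ and $\varepsilon>0$. Choose $g$ so that $M_{\delta'}$ meets a given interval of length $g$ with probability at least $1-\varepsilon$. Suppose that it meets both $[-n,-n+g]$ and $[-l-g,-l]$. Given $M_\delta$ and $M_{\delta'}$, the sum $Y_{[-n,-l]}$ formed with $\delta'$ then has as an independent summand the sum $Y_{[-n+g,-l-g]}$ formed with $\delta$. By 3.1(i), the latter has the same law as it has given $M_\delta$ alone. The upper limit of the expectation in 6.1, formed with $\delta'$, is therefore at most $2\varepsilon$. Q.E.D.

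The next lemma converts entropy into fair choices between two values at a prescribed distance. It is a version of [15, Lemma 3.2], [10, Theorem 1.3] and especially [18, Theorem 3.4]. We include a proof because our ratios need not be distinct.

**Lemma 6.3.** *Let $F\ne\{0\}$ be a subspace invariant under $\Lambda$, and let $\chi_F=-\log\det(\Lambda|_F)$. Let $X$ take finitely many values in a fixed ball of $F$, and let $X_1,\dots,X_k$ be independent copies of $X$. Put*

$$Q=\{x\in F:\ 1/(2k)\le|x|\le2\|\Lambda^{-1}\|\}.$$

*Let $c_s$ be the maximum of $P(\Lambda^{-s}(X-X')\in Q)$ over exchangeable pairs $(X,X')$. Then for every integer $s_0\ge0$,*

$$H(X)\le\frac1kH(X_1+\dots+X_k)+s_0\chi_F+C+Ck\sum_{s>s_0}c_s,$$

*where $C$ depends only on $\Lambda$ and the ball.*

*Proof:* Write $|x|_s=|\Lambda^{-s}x|$. We construct successively finer partitions $\mathcal P_s$, $s\ge s_0$, of the values of $X$, whose cells have diameter at most 2 in $|\cdot|_s$. The first may be taken to have at most $Ce^{s_0\chi_F}$ cells.

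In each cell $B$ of $\mathcal P_{s-1}$ choose a point $x_B$ minimizing

$$p_B=P\big(|X-x_B|_s>1/(2k)\ \big|\ X\in B\big).$$

Two copies of $X$ which lie in the same cell, and are conditionally independent given that cell, form an exchangeable pair. Comparison with this pair shows that the mean of $p_B$ is at most $c_s$. Divide $B$ into the *central* cell $\{x\in B:|x-x_B|_s\le1\}$ and a bounded number of further cells of diameter at most 2. This defines $\mathcal P_s$. For large $s$ all cells are single points.

Put $\Sigma=X_1+\dots+X_k$. Condition on the cells $B_1,\dots,B_k\in\mathcal P_{s-1}$ containing the $X_i$, and put $p=\sum p_{B_i}$. Let $N$ be the indicator of the event that some $X_i$ lies outside its central cell. Let $T$ be the indicator of $|\Sigma-\sum x_{B_i}|_s>1/2$; it is determined by $\Sigma$. Clearly $P(N=1)\le p$ and $P(T=1)\le p$. If $N=1$ and $T=0$, at least two of the $X_i$ lie farther than $1/(2k)$ from their points $x_{B_i}$. So this event has probability at most $p^2$. Since $H_2(x)\le2\sqrt x$,

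$$H(N\mid T)\le H\big(N(1-T)\big)+P(T=1)\log2\le3p .$$

Given $\Sigma$, the $k$ cells of $\mathcal P_s$ thus have entropy at most $3p+Ckp$. The mean of this bound is at most $Ck^2c_s$. Summing over $s$, we obtain

$$kH(X)-H(\Sigma)=H(X_1,\dots,X_k\mid\Sigma)\le k(s_0\chi_F+C)+Ck^2\sum_{s>s_0}c_s .$$

Division by $k$ gives the result. Q.E.D.

In the following proof, the placing of disjoint blocks at a common scale follows [10] and [15]. The passage from fair choices to invariance is in the manner of Mineka [14].

**Theorem 6.4.** *If the $\theta_i$ are transcendental and* (3) *holds, then $S_\delta=\mathbb R^d$ for all sufficiently small $\delta$.*

*Proof:* By Lemma 6.2, $S_\delta$ equals one subspace $S$ for all small $\delta$. Suppose that $F=S^\perp$ is not zero. The orthogonal projection $\Pi$ onto $F$ commutes with $\Lambda$. We shall find a non-zero vector of $F$ which belongs to $S$.

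*We first show that the projected sums have excess entropy.* The space $S$ is the sum of its intersections $S^\lambda$ with the eigenspaces of $\Lambda$. For each $\lambda$, consider the vectors over $\mathbb Q(z)$, supported on the coordinates with $\lambda_a=\lambda$, whose values at $z=\lambda$ lie in $S^\lambda$. They form a space over $\mathbb Q(z)$. Its dimension is at most $\dim S^\lambda$, because independent vectors remain independent when evaluated at a transcendental number.

Let $\Phi$ be a filter whose kernel is the sum of these spaces. Then $\chi(\Phi)\ge\chi_F$, so by (3) we may write $h(\Phi)=\chi_F+4\varepsilon$ with $\varepsilon>0$. The vector $\Pi\sum_{0\le t<N}\Lambda^t\xi_t$ and the polynomial in (2) determine each other. The vector therefore has entropy $N(\chi_F+4\varepsilon)+o(N)$.

Fix $\delta<1/2$ so small that $S_\delta=S$ and $H_2(\delta)+\delta\log|D|<\varepsilon$. The set $M\cap[0,N)$ has entropy at most $NH_2(\delta)$. The expected number of digits in $[0,N)$ omitted from $Y_{[0,N)}$ is at most $\delta N+o(N)$. Hence

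$$H\big(\Pi Y_{[0,N)}\mid M\cap[0,N)\big)\ge N(\chi_F+3\varepsilon)-o(N).$$

When $P(0,n\in M)>0$, let $g(n)$ be the conditional entropy of $\Pi Y_{[0,n]}$ given $M\cap[0,n]$, computed under the condition $0,n\in M$. The left side above is the mean of $g$ at the distance between the first and last points of $M\cap[0,N)$, an empty set contributing zero. Consequently $g(n)\ge n(\chi_F+2\varepsilon)$ for infinitely many $n$.

*We next produce fair choices of a fixed size.* For such an $n$, apply Lemma 6.3 to each of these conditional laws of $\Pi Y_{[0,n]}$. A sum of $k$ copies takes at most $(k+1)^{nd}$ values. Fix $k$ with $d\log(k+1)/k\le\varepsilon/2$, and take $s_0=\lceil(1+\varepsilon')n\rceil$, where $\varepsilon'=\varepsilon/(2\chi_F)$. If $\bar c_s$ is the mean of $c_s$ over the conditional laws, we get

$$\sum_{s>s_0}\bar c_s\ge cn$$

for large $n$. Only finitely many terms are non-zero, and some residue class modulo $n+1$ contributes at least $c/2$. For the non-zero terms in this class, the intervals $I=[-s,-s+n]$ are disjoint and lie to the left of $-\varepsilon'n$. Repeating this with rapidly increasing $n$, we obtain an infinite family of disjoint intervals, tending to $-\infty$, whose numbers $\bar c_s$ have infinite sum.

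Let $O_I$ be the event that both endpoints of $I$ lie in $M$. By the renewal theorem the positive values of $P(0,n\in M)$ are bounded below, so $P(O_I)\ge c_0>0$. Using independent auxiliary randomization for each $I$, we can construct $Y_I'$ so that $(Y_I,Y'_I)$ is exchangeable given $M$, and

$$P\big(\Pi(Y_I-Y_I')\in Q\mid O_I\big)=\bar c_s .$$

To do this on $O_I$, draw $\Pi Y_I'$ from the optimal coupling of the projections, and then draw $Y_I'$ from the conditional law of $Y_I$ given that value of its projection. Off $O_I$ put $Y'_I=Y_I$.

The set $Q$ is compact. There is therefore a $v\in Q$ such that, for every $r>0$, the events

$$B_I=O_I\cap\{\Pi(Y_I-Y_I')\text{ is within }r\text{ of }v\text{ or of }-v\}$$

have $\sum P(B_I)=\infty$. For distinct intervals, Lemma 3.1(ii) gives

$$P(B_I\cap B_{I'})\le P(B_I\mid O_I)\,P(B_{I'}\mid O_{I'})\le c_0^{-2}P(B_I)P(B_{I'}).$$

By the second-moment form of the Borel–Cantelli lemma [11], these two facts imply that infinitely many $B_I$ occur with positive probability. By 3.1(iv) this is a tail event for the instructions and the auxiliary randomization, so its probability is one.

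*Finally we show that $v\in S$.* Fix $\eta$, $l$, a positive integer $j$, and $r>0$. Choose finitely many of our intervals, all contained in some $(-l',-l]$, such that with probability at least $1-1/j$ at least $j$ of their events $B_I$ occur. Put $X_n=Y_{[-n,-l']}+\eta$. Given $M$, the vector $Y_{[-n,-l]}+\eta$ is the sum of $X_n$, the chosen $Y_I$, and a remainder, all independent.

Condition further on the remainder and on the unordered pairs $\{Y_I,Y_I'\}$. These determine which $B_I$ occur. If at least $j$ occur, condition also on all the chosen $Y_I$ except the first $j$ for which $B_I$ occurs. By exchangeability, the vector is now a constant plus

$$X_n+\sum_{i=1}^j\zeta_i(v+s_i+e_i).$$

Here the $\zeta_i$ are independent fair variables with values 0 and 1, independent of $X_n$. Moreover $s_i\in S$, $|e_i|\le r$, and $\sum|s_i|\le R$, where $R$ depends only on the chosen intervals.

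Put $\beta_n=\sup\{\Delta(X_n,s):s\in S,\ |s|\le R\}$. Taking a finite net in this ball and using the modulus $\omega$, we see from Definition 6.1 that $E\beta_n\to0$. Deleting the $s_i$ and $e_i$ changes the law of the displayed vector by at most $\beta_n+\omega(jr)$ in total variation. The binomial law of $\sum\zeta_i$ is within $C/\sqrt j$ of its translate by 1. Therefore

$$\limsup_{n\to\infty}E\,\Delta(Y_{[-n,-l]}+\eta,v)\le\frac1j+\frac C{\sqrt j}+2\omega(jr).$$

Letting $r\to0$ and then $j\to\infty$ gives $v\in S$. But $v$ is a non-zero vector of $S^\perp$, a contradiction. Q.E.D.

## 7. Existence of the Density.

In this section we assume (3) and $\theta_i\notin\mathcal E$. Fix $\delta$ so small that $S_\delta=\mathbb R^d$ and that Lemma 5.1 applies to $M=M_\delta$ for every $\lambda_a$. Write

$$Z=U+V,\qquad U=\sum_{t\ge0,\ t\notin M}\Lambda^t\xi_t,\qquad V=\sum_{t\ge0,\ t\in M}\Lambda^t\xi_t .$$

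Put $\chi=-\log\det\Lambda$. Let $q_s(x)$ be the integer part of $\Lambda^{-s}x$, taken in each coordinate. We first convert invariance into maximal entropy.

**Lemma 7.1.** $H\big(q_n(Y_{[0,n)})\mid M\big)\ge n\chi-o(n)$.

*Proof:* Let $\eta$ be uniform on the unit cube, and let $W_s$ be the integer part of $\Lambda^{-s}U+\eta$. Given $M$, the vector $U$ has $Y_{[0,s]}$ as an independent summand. By stationarity and Theorem 6.4, $E\Delta(W_s,w)\to0$ as $s\to\infty$ for every $w\in\mathbb Z^d$.

Fix $N$, and divide $\mathbb Z^d$ into boxes with sides $\lceil\lambda_a^{-N}\rceil$. Averaging the conditional law of $W_s$ over each box changes it, in total variation, by at most the sum of $\Delta(W_s,w)$ over finitely many $w$. Hence the entropy of $W_s$, given $M$ and the box containing $W_s$, tends to $\sum_a\log\lceil\lambda_a^{-N}\rceil\ge N\chi$.

Now $W_s$ and $q_s(U)$ determine each other up to a bounded number of choices. So do the box of $W_s$ and $q_{s-N}(U)$, with a bound independent of $N$. Thus, for large $s$,

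$$H(q_s(U)\mid M)-H(q_{s-N}(U)\mid M)\ge N\chi-C .$$

Summing, and then letting $N$ grow, we get $H(q_n(U)\mid M)\ge n\chi-o(n)$. Finally, $q_n(U)$ is determined up to boundedly many choices by $q_n(Y_{[0,n)})$ and the digits in $[0,n)$ preceding the first or following the last point of $M\cap[0,n)$. The expected number of these digits is $o(n)$. Q.E.D.

Independence of the segments turns this average statement into a uniform one, once an event of small probability is discarded.

**Lemma 7.2.** *For every $\varepsilon>0$ there are events $\Omega_j$, determined by $M$ and the digits outside $M$, with $P(\Omega_j)\to1$ and the following property. Almost surely, for all $s\ge0$ and all translates $B$ of $\Lambda^s[0,1]^d$,*

$$P(U\in B,\ \Omega_j\mid M)\le C_j\,e^{-s(\chi-\varepsilon)} .$$

*Proof:* Take $\varepsilon_1>0$ small and $n$ large, and put $X_i=\Lambda^{-in}Y_{[in,(i+1)n)}$. Let $\iota_i$ be minus the logarithm of the conditional probability, given $M$, of the value taken by $q_n(X_i)$. There are at most $Ce^{n\chi}$ possible values, so $E(\iota_i-n\chi)^+\le C$. Together with Lemma 7.1 this gives $E(n\chi-\iota_i)^+=o(n)$.

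Call $i$ *good* if $\iota_i\ge n(\chi-\varepsilon_1)$. For large $n$ this has probability greater than $1-\varepsilon_1$. Let $\Omega_j$ be the event that, for every $k\ge j$, at least $(1-\varepsilon_1)k$ of the indices $0\le i<k$ are good. By the ergodic theorem $P(\Omega_j)\to1$.

Let $s=kn$ with $k\ge j$. Condition on $M$ and on all digits not entering $X_0,\dots,X_{k-1}$. These $k$ vectors remain independent, with the laws they have given $M$. Once $X_0,\dots,X_{i-1}$ are known, the requirement $U\in B$ leaves at most $C$ values for $q_n(X_i)$, where $C$ depends only on $\Lambda$. The probability that one of them is taken and that $i$ is good is at most $Ce^{-n(\chi-\varepsilon_1)}$, which is less than one. Summing over the possible sets of good indices, we find

$$P(U\in B,\ \Omega_j\mid M)\le2^k\big(Ce^{-n(\chi-\varepsilon_1)}\big)^{(1-\varepsilon_1)k}.$$

For small $\varepsilon_1$ and large $n$ this is at most $e^{-kn(\chi-\varepsilon)}$. The remaining values of $s$ affect only the constant. Q.E.D.

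We can now finish the proof of the main theorem.

*Proof of Theorem 4.2:* It remains to prove absolute continuity under (3). Let $\psi(x)$ be the mean of $e^{2\pi i\langle x,\xi_0\rangle}$ given $0\in M$. By 3.1(ii) this digit takes the value 0, and each coordinate vector, with positive probability. Hence $|\psi(x)|\le1-c\|x_a\|^2$ for every coordinate $a$. The Fourier transform of the law of $V$ given $M$ is

$$\widehat V(x)=\prod_{t\ge0,\ t\in M}\psi(\Lambda^tx).$$

Put $T_s=\Lambda^{-s}[-1,1]^d$. If $x\in T_{s+1}\setminus T_s$, then $\lambda_a^{-s}<|x_a|\le\lambda_a^{-s-1}$ for some $a$. By Lemma 5.1 there is a constant $\varepsilon>0$ such that almost surely, for all large $s$,

$$|\widehat V(x)|\le e^{-\varepsilon s}\qquad(x\in T_{s+1}\setminus T_s).\tag{6}$$

Apply Lemma 7.2 with this $\varepsilon$, and let $\sigma$ be the measure $P(U\in\cdot\,,\ \Omega_j\mid M)$. Let $\varphi_s$ be the uniform density on $\Lambda^s[0,\frac12]^d$. Its Fourier transform has modulus at least $(2/\pi)^d$ on $T_s$. By Plancherel's theorem,

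$$\int_{T_s}|\widehat\sigma|^2\le C\|\sigma*\varphi_s\|_2^2\le C\|\sigma*\varphi_s\|_\infty\le CC_j\,e^{\varepsilon s}.\tag{7}$$

Summing over the sets $T_{s+1}\setminus T_s$, we see from (6) and (7) that $\widehat\sigma\,\widehat V$ is almost surely square integrable.

Given $M$, the vector $V$ is independent of the pair $(U,\Omega_j)$. So $\widehat\sigma\,\widehat V$ is the Fourier transform of $P(Z\in\cdot\,,\ \Omega_j\mid M)$, and this measure has a density. For any Borel set $B$ of volume zero we therefore have $P(Z\in B,\ \Omega_j)=0$. Letting $j\to\infty$ gives $P(Z\in B)=0$. Q.E.D.

## 8. The Contingent and Non-Contingent Cases.

In the standard experiments condition (3) reduces to finitely many inequalities. Throughout this section and the next, the learning parameters lie outside $\mathcal E$ and the schedule is regular. Whenever $\mu$ has no density it is singular.

For one subject with two responses every filter has kernel zero, and we obtain at once:

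**Corollary 8.1.** *Let one subject have two responses, and let $h$ be the entropy per trial of the stationary sequence of reinforcing events. Then $\mu$ has a density if, and only if, $h>\log\frac1{1-\theta}$.*

In the simple contingent case, event 1 follows response $j$ with probability $\pi_{j1}\in(0,1)$. Given all earlier reinforcing events, it occurs with probability $u(p)=\pi_{11}p+\pi_{21}(1-p)$, where $p$ is the current state. Hence

$$h=\int H_2(u(p))\,d\mu(p)=\log2-\sum_{k\ge1}\frac1{2k(2k-1)}\int(2u(p)-1)^{2k}\,d\mu(p).$$

The integrals on the right are given by the moment recursion of [5, Corollary 5.4]. Thus the moments computed by Estes and Suppes decide the type of $\mu$ through one explicit series.

For more responses we need a lower bound on the entropy of a filter.

**Lemma 8.2.** *For every filter $\Phi$ there is a constant filter $\Psi$ with $\chi(\Psi)=\chi(\Phi)$ and $h(\Phi)\ge H(\Psi\xi_0\mid\xi_1,\xi_2,\dots)$.*

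*Proof:* Among the filters with the same kernel choose one minimizing the sum of the degrees of its rows. The leading coefficients of the rows form a matrix $\Psi$. Its rows are independent, since a dependence would allow us to lower a degree. Multiply the rows by powers of $z$ so that all have the same degree $q$. Then $y_q$ is $\Psi\xi_0$ plus a function of $\xi_1,\xi_2,\dots$, and $y_{q+1},y_{q+2},\dots$ are functions of these latter digits. The result follows from $h(\Phi)=H(y_q\mid y_{q+1},y_{q+2},\dots)$. Q.E.D.

**Corollary 8.3.** *Let one subject be reinforced non-contingently with probabilities $0<\pi_1\le\dots\le\pi_r$. Then $\mu$ has a density on the simplex if, and only if,*

$$H(\pi_1,\dots,\pi_k,\ \pi_{k+1}+\dots+\pi_r)>k\log\frac1{1-\theta}\qquad\text{for }k=1,\dots,r-1.$$

*Proof:* For necessity use the filter selecting the first $k$ coordinates. Conversely, a constant filter with $k$ rows takes at least $k+1$ values on $D$. In any division of the responses into $k+1$ non-empty classes, the $j$ least probable classes have total probability at least $\pi_1+\dots+\pi_j$ for $j\le k$. By majorization, the displayed entropy is the least among such divisions. Since the digits are independent, Lemma 8.2 now gives (3). Q.E.D.

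The same lemma gives a density for slow learning, with any number of subjects.

**Corollary 8.4.** *Suppose that every event in $K$ has conditional probability at least $\varepsilon>0$, whatever the history. If $\sum_i(r_i-1)\log\frac1{1-\theta_i}<H_2(\varepsilon)$, then $\mu$ has a density.*

*Proof:* In Lemma 8.2 the variable $\Psi\xi_0$ has two values of conditional probability at least $\varepsilon$. So $h(\Phi)\ge H_2(\varepsilon)$, while $\chi(\Phi)$ is at most the given sum. Q.E.D.

## 9. Applications to Two-Person Games.

Let two subjects have two responses each, so that $\mu$ is the joint distribution of their response probabilities on the unit square. Let $h_1$ and $h_2$ be the entropies per trial of their separate reinforcement sequences, and let $h_{12}$ be that of the joint sequence. If $\theta_1\ne\theta_2$, the kernel of a filter is zero or one of the two coordinate axes. Theorem 4.2 then takes the following form, which applies in particular to the zero-sum games of Section 2.

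**Corollary 9.1.** *If $\theta_1\ne\theta_2$, then $\mu$ has a density on the square if, and only if,*

$$h_1>\log\frac1{1-\theta_1},\qquad h_2>\log\frac1{1-\theta_2},\qquad h_{12}>\log\frac1{(1-\theta_1)(1-\theta_2)}.$$

When $\theta_1=\theta_2$ these three inequalities no longer suffice, and filters with delays are really needed. To see this, reinforce the first subject by tossing a fair coin. Give the second subject the event which the first received on the preceding trial, reversed with probability $\varepsilon\in(0,\frac12)$. This schedule is regular, and

$$h_1=h_2=\log2,\qquad h_{12}=\log2+H_2(\varepsilon).$$

Suppose that $(1-\theta_1)(1-\theta_2)>\frac12$. All three inequalities then hold, so for $\theta_1\ne\theta_2$ the measure $\mu$ has a density, however small $\varepsilon$ may be.

If instead $\theta_1=\theta_2=\theta$, the row $\Phi=(1,-z)$ is a filter. Its output vanishes except at a reversal, so $h(\Phi)\le H_2(\varepsilon)+\varepsilon\log2$. For small $\varepsilon$ this is less than $\log\frac1{1-\theta}$, and $\mu$ is singular. Each subject's own response probability nevertheless has a density, by Corollary 8.1.
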